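# Federated Boosting under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether weak learners trained separately on each client can be boosted to the optimum of the pooled data. The known guarantees for federated functional gradient boosting stop at an error floor that grows with the distance between the clients' feature distributions. We remove this floor by changing both the weak learning condition and the aggregation rule. First, we prove a boosting theorem: a local learner that weakly separates *two* distributions can be boosted to the pooled optimum for *any* number of arbitrarily heterogeneous clients and any convex Lipschitz loss. Second, we construct such a learner for every base class on a finite domain $\mathcal X$, with a separation parameter that is optimal up to a constant. The number of rounds is polynomial in $\log|\mathcal X|$ and logarithmic in the number of clients. Finally, we show that the usual additive aggregation cannot give this guarantee, whatever the local learner. It works for two clients, but for three it needs ensembles of size or weight $2^{\Omega(\sqrt{\log|\mathcal X|})}$.

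## 1 Introduction

In federated learning, several clients train a common model without pooling their examples (McMahan et al., 2017). Boosting suits this setting because it treats the base learner as a black box. Clients can train trees, networks or any other hypotheses, and exchange those in place of data.

Shen, Hassani, Kale and Karbasi (2022) began the theory of this approach. Their method, FFGB, converges to the global minimizer when all clients have the same feature distribution. Without that assumption, their bound on the squared error contains a term of order $GB\omega/(\mu\gamma)$. Here $\omega$ is the average total variation distance between the local and pooled feature distributions, and the other parameters are defined in Section 2. This term does not decrease with more rounds, and $\omega=1-1/N$ when $N$ clients hold disjoint samples. For the square loss they obtain a similar floor in Wasserstein distance.

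This leaves the basic question open: *can locally trained weak learners be boosted to the pooled optimum, however the data are split?* We show that they can, and that no method which merely adds them up can do so efficiently.

**Contributions.**

1. **A boosting theorem without an error floor.** We introduce *separating* oracles and an algorithm, federated pairwise boosting (FPB). Clients train only on reweightings of their own data and send only base hypotheses and scalars. In the resulting bound, $\omega$ is replaced by a quantity that can be made arbitrarily small (Theorem 1).
2. **An optimal oracle for every base class.** A maximum-entropy rule is separating for every base class on a finite domain and every Lipschitz class on a bounded subset of $\mathbb R^d$ (Theorem 2). On finite domains its separation parameter is worst-case optimal up to a constant (Theorem 3).
3. **Additive ensembles work for two clients and fail for three.** With three clients, every additive method needs superpolynomial size or weight. With six, it needs superpolynomial size even if its weight is unrestricted (Theorem 4). With two, polynomial size and weight suffice (Theorem 5).
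4. **Local steps cannot replace interaction.** Even for two clients, no function of polynomially many hypotheses chosen in a single round is accurate in general (Theorem 6).

### 1.1 Related work

Distributed boosting algorithms with guarantees for arbitrary partitions send examples to a central weak learner (Balcan et al., 2012; Chen et al., 2016; Filmus et al., 2022). Histogram methods avoid this, but they are specific to trees and grow each tree jointly (Chen and Guestrin, 2016; Walger et al., 2026). The methods of Lazarevic and Obradovic (2001) and Polato et al. (2022) exchange locally trained hypotheses and evaluate them on every client, as ours does. We know of no guarantee for them under arbitrary partitions. Afonin and Karimireddy (2022) ask for federated learning through *fit* and *predict* alone, and analyze two agents running kernel regression.

Several of our tools are borrowed. Fitting a probability model until it passes a family of tests, and then acting optimally under it, is the method of multicalibration and loss outcome indistinguishability (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Modelling the source of an example appears in multi-source boosting (Cortes et al., 2021) and in joint domain–class prediction (Najafi et al., 2026). Our pairwise balance equations are those of bridge sampling (Meng and Wong, 1996). The new step is to use them to split a pooled test into two-party tests that local learners can find.

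Our oracle solves a regularized maximum-entropy problem (Dudík et al., 2007) by the Frank–Wolfe method (Jaggi, 2013). The property we need from it is a distributional analogue of non-clashing teaching (Kirkpatrick et al., 2019). The lower bounds use ideas from random access codes (Ambainis et al., 2002), private information retrieval (Chor et al., 1998) and matching vector codes (Efremenko, 2012). In centralized boosting, Alon et al. (2021) showed that non-additive aggregation can save a polynomial factor in oracle calls. Here the saving is superpolynomial.

## 2 Preliminaries

### 2.1 Notation

A *base class* $\mathcal H$ is a set of functions $\mathcal X\to[-1,1]$ that contains the constant $1$ and is closed under negation. For a signed measure $\nu$, write
$$\nu(h)=\int h\,d\nu,\qquad \|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}\nu(h).$$
The measure with density $w$ with respect to $\nu$ is $w\nu$. An *ensemble* is a finite sum $\sum_s\lambda_sh_s$ with $h_s\in\mathcal H$, and its *weight* is $\sum_s|\lambda_s|$. A vector-valued ensemble has weight at most $A$ if each coordinate does. All functions and tie-breaking rules are measurable.

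### 2.2 Federated Functional Minimization

Client $i\in[N]$ holds a distribution $P_i$ on $\mathcal X\times\mathcal Y$, for instance the empirical distribution of its sample. Its feature marginal is $\alpha_i$, and $\alpha=\frac1N\sum_i\alpha_i$. We assume no relation among the $P_i$.

Let $\mathcal C$ be the set of all functions $\mathcal X\to[-B,B]^c$, and let $\|\cdot\|_\alpha$ be the norm of $L^2(\alpha)$. For $\mu\ge0$, let $f^*$ minimize over $\mathcal C$ the objective
$$\mathcal F[f]=\frac1N\sum_{i=1}^N\mathbb E_{P_i}\,\ell(f(x),y)+\frac\mu2\|f\|_\alpha^2 .$$

**Assumption 1.** The set $\mathcal Y$ is finite. Each $\ell(\cdot,y):\mathbb R^c\to\mathbb R$ is convex, and its subgradients on $[-B,B]^c$ have $\ell_1$ norm at most $G$.

This covers the cross-entropy and hinge losses. It also covers the square loss with labels in $[-1,1]$, because replacing $y$ by a $\pm1$ label with mean $y$ changes $\mathcal F$ by a constant.

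### 2.3 Weak Learning Oracles

The oracle of FFGB approximates a given function on the client's own data. No aggregation rule can turn this guarantee alone into global optimality. If two clients each hold one point, with opposite labels, then an oracle that returns constants fits every local query exactly. Every function of its outputs is nevertheless constant.

We require instead that the output reflect where the client's data lie.

**Definition 1.** An *oracle* $\mathrm{WO}$ is a randomized map from probability measures on $\mathcal X$ to $\mathcal H$. For $\theta,\tau\in(0,1]$, it is *$(\theta,\tau)$-separating* on a family $\mathcal U$ if, for all $u,v\in\mathcal U$, independent calls $h=\mathrm{WO}(u)$ and $h'=\mathrm{WO}(v)$ satisfy
$$\mathbb E\max\{|(u-v)(h)|,\ |(u-v)(h')|\}\ \ge\ \theta\,(\|u-v\|_{\mathcal H}-\tau).\tag{1}$$

Neither call sees the other distribution. As an example, let $\mathcal H$ consist of $\pm1$ and the unit ball of a reproducing kernel Hilbert space with kernel bounded by $1$. The kernel mean $h_u$ satisfies $(u-v)(h_u-h_v)=\|u-v\|_{\mathcal H}^2$, so returning it is $(\tau,\tau)$-separating.

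## 3 Fully-heterogeneous Federated Boosting

### 3.1 Federated Pairwise Boosting

FPB learns to predict the client together with the label. A *group* is a pair $a=(i,y)$, owned by client $i$, and we write $y_a=y$. There are $m=N|\mathcal Y|$ groups. Put $\pi_a(S)=P_i(S\times\{y\})/N$, so that $\sum_a\pi_a=\alpha$.

The algorithm maintains a probability vector $p(x)$ over the groups. Its prediction is
$$f(x)\in\arg\min_{z\in[-B,B]^c}\ \sum_ap_a(x)\,\ell(z,y_a)+\frac\mu2\|z\|^2 .$$
Let $r_a(x)\in\partial\ell(f(x),y_a)$ be subgradients that certify this minimum:
$$\Big\langle\sum_ap_a(x)r_a(x)+\mu f(x),\ z-f(x)\Big\rangle\ge0\quad\text{for all }z\in[-B,B]^c.\tag{2}$$

The true posterior $p_a^*=d\pi_a/d\alpha$ satisfies $p^*_b\pi_a=p^*_a\pi_b$. With $p$ in place of $p^*$, each side of this equation is a reweighting of a single client's data, so a separating oracle can detect a violation.

A *comparison* is a triple $j=(a,b,k)$ with $a\ne b$ and $k\in[c]$. Define
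$$w_j=\frac{(r_{a,k}-r_{b,k})_+}{2G},\qquad U_j=w_j\,p_b\,\pi_a,\qquad V_j=w_j\,p_a\,\pi_b .$$

> **Algorithm 1: Server procedure for FPB**
>
> Set $p_a^0\equiv1/m$. For $t=0,\dots,T-1$, with $f,w,U,V$ defined from $p=p^t$:
>
> 1. Collect and broadcast the hypotheses $h_j,h_j'$ of Algorithm 2.
> 2. For each $j=(a,b,k)$, choose $\psi_j\in\{\pm1,\pm f_k/B,\pm h_j,\pm h_j'\}$ to maximize $(U_j-V_j)(\psi_j)$.
> 3. Set $\eta=\frac12\sum_j(U_j-V_j)(\psi_j)$. Broadcast $\eta$ and the choices in step 2, which define
> $$p_a^{t+1}=p_a\Big(1+\eta\sum_{b\ne a}p_b\sum_{k}\big(w_{abk}\psi_{abk}-w_{bak}\psi_{bak}\big)\Big).$$
>
> Return the predictor $\hat f$ of a uniformly random round.

> **Algorithm 2: Client procedure for FPB**
>
> For each comparison $j=(a,b,k)$:
>
> 1. The owner of $a$ sends $h_j=\mathrm{WO}(U_j/U_j(1))$, and the owner of $b$ sends $h_j'=\mathrm{WO}(V_j/V_j(1))$. For a zero measure, the constant $1$ is sent.
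> 2. After the broadcast, each owner reports the integrals of $1$, $f_k/B$, $h_j$ and $h'_j$ under its measure.

The server trains nothing, and hypotheses are used only by evaluating them. The step size requires no knowledge of $\theta$ or $\tau$.

Part (b) of the next theorem uses the classical weak learning assumption for the pooled features. Part (a) does not need it.

**Assumption 2.** For some $\gamma>0$ and every bounded $\phi:\mathcal X\to\mathbb R$, we have $\|\phi\alpha\|_{\mathcal H}\ge\gamma\,\alpha(|\phi|)$.

**Theorem 1 (Convergence result of FPB).** *Suppose Assumption 1 holds and $\mathrm{WO}$ is $(\theta,\tau)$-separating on the probability measures $u\le(4cm^2/\tau)\,\alpha$. Let*
$$\varepsilon_T=\tau+\frac6\theta\sqrt{\frac JT},\qquad J=\log|\mathcal Y|+\frac1N\sum_i\mathrm{KL}(\alpha_i\|\alpha)\ \le\ \log m .$$

*(a) For every $f'\in\mathcal C$ and every ensemble $g$ of weight at most $A$,*
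$$\mathbb E\,\mathcal F[\hat f]\le\mathcal F[f']+2G(A+B)\,\varepsilon_T+2G\|g-f'\|_\alpha .$$

*(b) Under Assumption 2, $\mathbb E\,\mathcal F[\hat f]-\mathcal F[f^*]\le4GB\varepsilon_T/\gamma$. If also $\mu>0$, then*
$$\mathbb E\|\hat f-f^*\|_\alpha^2\le\frac{4GB\,\varepsilon_T}{\mu\gamma}.$$

Taking $f'=g$ in (a) shows that FPB competes with every ensemble in $\mathcal C$, including those trained on the pooled data. Taking $f'=f^*$ shows that it approaches the global optimum as $\varepsilon_T\to0$ whenever the span of $\mathcal H$ is dense in $L^2(\alpha)$.

Part (b) has the form of the floor $GB\omega/(\mu\gamma)$, with $\varepsilon_T$ in place of $\omega$. Heterogeneity now affects only the speed, through a term that never exceeds $\log N$.

### 3.2 A Separating Oracle for Every Base Class

Fix a public probability measure $\rho$ on $\mathcal X$ and a number $D\ge1$. Call $u$ *covered* if some probability measure $q$ satisfies
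$$\mathrm{KL}(q\|\rho)\le D\qquad\text{and}\qquad\|u-q\|_{\mathcal H}\le\tau/8.$$
For bounded $g$, let $q_g=e^g\rho/\rho(e^g)$.

> **Algorithm 3: Maximum-entropy oracle on input $u$**
>
> 1. Set $\Lambda=9D/\tau$ and $\delta=\tau^2/16$.
> 2. Find $g=\Lambda\sum_s\lambda_sh_s$, with $h_s\in\mathcal H$ and $\lambda$ a probability vector, such that
> $$\Lambda\|u-q_g\|_{\mathcal H}-(u-q_g)(g)\le\delta.\tag{3}$$
> 3. Return $h_s$ with probability $\lambda_s$.

**Theorem 2 (Separation by maximum entropy).** *Algorithm 3 is $(\tau^2/(144D),\tau)$-separating on the covered measures. Step 2 can be carried out in $O(D^2/\tau^4)$ local steps, each of which maximizes $(u-q_g)(h)$ over $\mathcal H$ to additive error $\delta/(2\Lambda)$.*

**Corollary 1.** *In each case below, FPB with Algorithm 3 achieves $\varepsilon_T\le2\tau$ after*
$$T=O\!\left(\frac{D^2\log m}{\tau^6}\right)$$
*rounds. A value of $D$ below $1$ is replaced by $1$.*

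1. *$\mathcal X$ is finite, $\mathcal H$ is arbitrary, and $D=\log|\mathcal X|$.*
2. *$\mathcal X$ lies in the unit ball of $\mathbb R^d$, every $h\in\mathcal H$ is $L$-Lipschitz, and $D=d\log(1+16L/\tau)$.*
3. *$\mathcal X$ and $\mathcal H$ are arbitrary, the clients know a measure $\rho$ with $\alpha\le C\rho$, and $D=\log(4Ccm^2/\tau)$.*

The first two cases need neither public data nor overlap between clients. No other oracle has a better worst-case separation parameter on finite domains.

**Theorem 3 (Optimality of the oracle).** *Let $\tau\le1/4$ and $n\ge\tau^{-2}\log(1/\tau)$. There is a set $\mathcal X\subseteq\{\pm1\}^n$ such that, for $\mathcal H=\{\pm1,\pm x_1,\dots,\pm x_n\}$, every oracle that is $(\theta,\tau)$-separating on all probability measures has*
$$\theta\le\frac4n=O\!\left(\frac{\tau^2}{\log|\mathcal X|}\right).$$

## 4 Limits of Additive and One-round Aggregation

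FPB multiplies hypotheses together, and it uses many rounds. This section shows that non-additive aggregation and interaction are both necessary. Throughout, $c=1$, $\mu=0$, $\ell(z,y)=\frac12(z-y)^2$ and $|y|\le1$.

### 4.1 Additive Ensembles

A *local learner with $\beta$ bits of advice* is any randomized map from a client's index, its data and a $\beta$-bit query to $\mathcal H$. An *additive method* makes at most $M$ adaptive calls to this learner, each with fresh randomness. It outputs $f=\lambda_0+\sum_s\lambda_sh_s$, where the $h_s$ are the returned hypotheses and $\sum_{s\ge1}|\lambda_s|\le A$. We let the server know all the data.

Some limit on advice is needed, since otherwise a query could spell out the other clients' examples. In our instances each client has one example, so a gradient query is a single number and $\beta$ is its precision. If the learner ignores the scale of the query, $\beta=2$ suffices.

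**Theorem 4 (Lower bounds for additive methods).** *In each case below there is a base class on a finite domain with the following property. For every local learner there is an instance with one example per client, and with $\mathcal F[h]=0$ for some $h\in\mathcal H$, on which every additive method obeys the stated bound.*

*(a) Three clients. For any integers $R\ge1$ and $Q\ge2$, with $\log|\mathcal X|,\log|\mathcal H|=O(R\log Q)$,*
$$\mathbb E\,\mathcal F[f]\ge\frac14\Big(1-\frac{2^\beta M}Q-\frac{2A}{2^R}\Big).$$

*(b) Six clients, unrestricted weight. For large $d$, with $\log|\mathcal X|=\Theta(d)$,*
$$\mathbb E\,\mathcal F[f]\ge\frac12\Big(1-\frac{2^\beta M}{d^{\,\Omega(\log d/\log\log d)}}\Big).$$

*(c) Decision trees, unrestricted weight. For $1\le s\le d$, trees of depth at most $s$ on $\{\pm1\}^d$, and $2^s$ clients,*
$$\mathbb E\,\mathcal F[f]\ge\frac12\Big(1-2^\beta M\,4^s\Big/\binom ds\Big).$$

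In each case the leading factor is the loss of the zero predictor. With $Q=2^R$, part (a) shows that halving this loss requires
$$2^\beta M+A\ge2^{\Omega(\sqrt{\log|\mathcal X|})}.$$
On the same instances FPB reaches loss $\varepsilon$ with $O(\log^2|\mathcal X|/\varepsilon^6)$ calls. It needs no advice there, because each of its queries is a point mass.

Three is the smallest number of clients for which such a lower bound holds.

**Theorem 5 (Additive boosting for two clients).** *Let $N=2$, $2\le|\mathcal X|<\infty$, $D=\log(2|\mathcal X|)$ and $\varepsilon\in(0,1)$. For every base class and all $P_1,P_2$, there is a procedure with $T=O(D^2/\varepsilon^6)$ rounds, and one local oracle call per client per round, whose output is an ensemble $f$ of weight at most $\sqrt T$ satisfying*
$$\mathbb E\,\mathcal F[f]\le\inf_{g\in\operatorname{conv}\mathcal H}\mathcal F[g]+\varepsilon.$$
*The procedure does not depend on $P_1,P_2$. With one example per client, it uses $O(\log(D/\varepsilon))$ bits of advice.*

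### 4.2 One Round of Training

Suppose now that each client selects $K$ hypotheses from its own data alone. The server then forms any classifier $\Psi(h_1(x),\dots,h_{2K}(x))$, choosing $\Psi$ with full knowledge of the data.

**Theorem 6 (Lower bound for one round).** *For all integers $R\ge3$ and $Q\ge2$, there is a $\pm1$-valued base class with $\log|\mathcal X|,\log|\mathcal H|=O(R\log Q)$ and the following property. For every selection rule there is a two-client instance, labelled perfectly by a member of $\mathcal H$, on which the expected classification error is at least*
$$\frac14\Big(1-\frac KQ-\frac{8K}{2^R}\Big).$$

Thus error $1/8$ requires $K\ge2^{\Omega(\sqrt{\log|\mathcal X|})}$.

## 5 Towards a Practical Implementation

FPB makes up to $2cm^2$ oracle calls per round, which suits a moderate number of clients. Theorem 3 shows that the oracle is optimal, but we do not claim that the round bound in Corollary 1 is.

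Algorithm 3 needs expectations under $q_g$. If $\rho$ is uniform on a public unlabelled sample that covers the queries, each local step is a weighted classification problem between the client's data and that sample. If $\rho$ is uniform on a large domain, the step can be computationally hard. Theorem 1 accepts any cheaper separating oracle in its place.

The lower bounds concern hypotheses trained on one client's data. They do not apply to a server that trains new hypotheses on shared or reconstructed examples. Finally, keeping examples local is not a formal privacy guarantee, and we claim none.

## A Proof of Theorem 1

For a given round, write
$$\Delta_j=U_j-V_j,\qquad\Gamma_j=\Delta_j(\psi_j)\ge0,\qquad\Gamma=\sum_j\Gamma_j,\qquad\mathcal E=\sum_j\|\Delta_j\|_{\mathcal H}.$$
Assumption 1 gives
$$\sum_k(w_{abk}+w_{bak})=\frac{\|r_a-r_b\|_1}{2G}\le1.\tag{4}$$
Hence
$$\sum_j\big(U_j(1)+V_j(1)\big)=\sum_{a\ne b}\pi_a\Big(p_b\sum_k(w_{abk}+w_{bak})\Big)\le1.\tag{5}$$
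In particular $\Gamma\le1$ and $\eta=\Gamma/2\le1/2$.

**Step 1: the detected violation $\Gamma$ is small on average.** Write the update as $p_a^+=p_a(1+\eta S_a)$. By (4), $|S_a|\le1$. The inner sum in the update is antisymmetric in $(a,b)$, so $\sum_ap_aS_a=0$. Thus $p^+(x)$ is a strictly positive probability vector. Exchanging $a$ and $b$ in the negative terms gives
$$\sum_a\pi_a(S_a)=\sum_jU_j(\psi_j)-\sum_jV_j(\psi_j)=\Gamma .$$

Let $\Phi(p)=\sum_a\pi_a(-\log p_a)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\Phi(p)-\Phi(p^+)\ge\eta\Gamma-\eta^2=\Gamma^2/4 .$$

Initially $\Phi=\log m$. By Gibbs' inequality, $\Phi(p)$ is at least the $\alpha$-average of the entropy of $p^*(x)$. That entropy is at least the entropy of its client marginal $\big(\frac1N\frac{d\alpha_i}{d\alpha}(x)\big)_i$. Therefore
$$\Phi(p)\ge\log N-\frac1N\sum_i\mathrm{KL}(\alpha_i\|\alpha)\ge0.$$
It follows that $J\le\log m$, and that the values $\Gamma^2$ sum to at most $4J$ over all rounds. By Cauchy–Schwarz, in a uniformly random round,
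$$\mathbb E\,\Gamma\le2\sqrt{J/T}\le\varepsilon_T.\tag{6}$$

**Step 2: the detected violation controls the true violation $\mathcal E$.** Condition on the history before a round, and fix $j$. Let $s=U_j(1)$, $s'=V_j(1)$ and $n_j=\min(s,s')$. The tests $\pm1$ give $|s-s'|\le\Gamma_j$.

If $n_j=0$, then $\|\Delta_j\|_{\mathcal H}\le\Gamma_j$. Otherwise put $u=U_j/s$ and $v=V_j/s'$. The measure $\Delta_j-n_j(u-v)$ equals $(s-s')u$ or $(s-s')v$, so
$$|\Delta_j(h)-n_j(u-v)(h)|\le\Gamma_j\qquad\text{for all }h\in\mathcal H.\tag{7}$$

Let $\kappa=\tau/(4cm^2)$. If $n_j<\kappa$, then (7) gives $\|\Delta_j\|_{\mathcal H}\le\Gamma_j+2\kappa$.

If $n_j\ge\kappa$, then $u,v\le\alpha/\kappa$ and (1) applies. For $h\in\{h_j,h_j'\}$ we have $|\Delta_j(h)|\le\Gamma_j$, and so $n_j|(u-v)(h)|\le2\Gamma_j$ by (7). Thus
$$n_j\theta\,(\|u-v\|_{\mathcal H}-\tau)\le2\,\mathbb E\Gamma_j.$$
A second use of (7) gives $\|\Delta_j\|_{\mathcal H}\le\mathbb E\Gamma_j+n_j\tau+\frac2\theta\mathbb E\Gamma_j$.

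In every case,
$$\|\Delta_j\|_{\mathcal H}\le\frac3\theta\,\mathbb E\Gamma_j+n_j\tau+2\kappa .$$
There are at most $cm^2$ comparisons, and $\sum_jn_j\le1/2$ by (5). Summing over $j$ and using (6), in a uniformly random round,
$$\mathbb E\,\mathcal E\le\tau+\frac3\theta\,\mathbb E\Gamma\le\varepsilon_T.\tag{8}$$

**Step 3: small violation implies small loss.** Let $e=\sum_a(p_a^*-p_a)r_a$, so that $\|e(x)\|\le2G$. For $f'\in\mathcal C$, convexity of $\ell$ followed by (2) gives
$$\mathcal F[f]-\mathcal F[f']+\frac\mu2\|f-f'\|_\alpha^2\le\Big\langle\sum_ap_a^*r_a+\mu f,\ f-f'\Big\rangle_\alpha\le\langle e,f-f'\rangle_\alpha.\tag{9}$$

We have $\pi_a-p_a\alpha=\sum_b(p_b\pi_a-p_a\pi_b)$, and the summand is antisymmetric in $(a,b)$. Therefore
$$e_k\alpha=\sum_{a,b}r_{a,k}\,(p_b\pi_a-p_a\pi_b)=\sum_{a\ne b}(r_{a,k}-r_{b,k})_+\,(p_b\pi_a-p_a\pi_b)=2G\sum_{a\ne b}\Delta_{abk}.$$
Because $f_k/B$ is one of the tests, this yields
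$$\sum_k\|e_k\alpha\|_{\mathcal H}\le2G\,\mathcal E,\qquad\langle e,f\rangle_\alpha\le2GB\,\Gamma.\tag{10}$$

For (a), write $f-f'=f-g+(g-f')$. By (10),
$$\langle e,f-f'\rangle_\alpha\le2GB\,\Gamma+2GA\,\mathcal E+2G\|g-f'\|_\alpha .$$
Combine this with (6), (8) and (9).

For (b), Assumption 2 and (10) give
$$\langle e,f-f^*\rangle_\alpha\le2B\sum_k\alpha(|e_k|)\le\frac{4GB}\gamma\,\mathcal E .$$
With (8) and (9), this proves the bound on the loss. Optimality of $f^*$ over the convex set $\mathcal C$ gives $\mathcal F[f]-\mathcal F[f^*]\ge\frac\mu2\|f-f^*\|_\alpha^2$. So for $f'=f^*$ the left side of (9) is at least $\mu\|f-f^*\|_\alpha^2$, which proves the bound on the distance. ∎

## B Proof of Theorem 2 and Corollary 1

Let $\mathcal G=\Lambda\operatorname{conv}\mathcal H$ and $Z(g)=\log\rho(e^g)$. Condition (3) says that
$$(u-q_g)(g'-g)\le\delta\qquad\text{for all }g'\in\mathcal G.\tag{11}$$

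**The fitted measure is close to $u$.** Let $q$ witness that $u$ is covered. Then
$$q(g)-Z(g)=\mathrm{KL}(q\|\rho)-\mathrm{KL}(q\|q_g)\le D,\qquad q_g(g)-Z(g)=\mathrm{KL}(q_g\|\rho)\ge0 .$$
Hence $(u-q_g)(g)\le\Lambda\tau/8+D$. By (3),
$$\|u-q_g\|_{\mathcal H}\le\frac\tau8+\frac{D+\delta}\Lambda\le\frac\tau4 .$$

**Separation.** Let $u,v$ be covered, with fitted functions $g,g'$. We may assume $\zeta=\|u-v\|_{\mathcal H}\ge\tau$. Then $\|q_g-q_{g'}\|_{\mathcal H}\ge\zeta-\tau/2\ge\zeta/2$. Adding (11) for $u$ and for $v$, and applying Pinsker's inequality,
$$\begin{aligned}(u-v)(g-g')&\ge(q_g-q_{g'})(g-g')-2\delta\\&=\mathrm{KL}(q_g\|q_{g'})+\mathrm{KL}(q_{g'}\|q_g)-2\delta\\&\ge\frac{\zeta^2}4-\frac{\tau^2}8\ \ge\ \frac{\tau\zeta}8 .\end{aligned}$$
The returned hypotheses have means $g/\Lambda$ and $g'/\Lambda$. So the left side of (1) is at least
$$\frac12\,\mathbb E\,(u-v)(h-h')\ge\frac{\tau\zeta}{16\Lambda}=\frac{\tau^2}{144D}\,\zeta .$$

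**Computing $g$.** We run Frank–Wolfe on the concave function $\mathcal L(g)=u(g)-Z(g)$, starting from the constant $\Lambda$. Let $\operatorname{gap}(g)$ be the left side of (3). By concavity it is at least $r=\sup_{\mathcal G}\mathcal L-\mathcal L(g)$.

A local step finds $h\in\mathcal H$ with
$$\xi:=(u-q_g)(\Lambda h-g)\ge\operatorname{gap}(g)-\delta/2.$$
If $\xi\le\delta/2$, then (3) holds and we stop. Otherwise $\xi\ge\max(r,\delta)/2$, and we move to $g+\eta(\Lambda h-g)$ with $\eta=\xi/(4\Lambda^2)\le1$. By Hoeffding's lemma, $\mathcal L$ increases by at least
$$\eta\xi-2\eta^2\Lambda^2=\frac{\xi^2}{8\Lambda^2}\ge\frac{\max(r,\delta)^2}{32\Lambda^2}.$$
Each step therefore increases $1/r$ by at least $1/(32\Lambda^2)$, so $r\le\delta$ after $\lceil32\Lambda^2/\delta\rceil$ steps. At most $32\Lambda^2/\delta$ further steps are possible. The total is $O(D^2/\tau^4)$. ∎

**Proof of Corollary 1.** It suffices to show that the measures in Theorem 1 are covered.

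In case 1, take $\rho$ uniform and $q=u$.

In case 2, take $\rho$ uniform on a $\tau/(8L)$-net of $\mathcal X$ of size at most $(1+16L/\tau)^d$. Obtain $q$ by moving the mass of $u$ to the nearest net points.

In case 3, take $q=u$ and use $u\le(4Ccm^2/\tau)\rho$. ∎

## C Proof of Theorem 3

We first find a small set $\mathcal X\subseteq\{\pm1\}^n$ whose convex hull contains $[-\tau,\tau]^n$. For $\sigma\in\{\pm1\}^n$, let $w_\sigma(x)=\prod_j(1+2\tau\sigma_jx_j)$. For uniform $x$,
$$\mathbb E\,w_\sigma=1,\qquad\mathbb E\,w_\sigma\sigma_jx_j=2\tau,\qquad\mathbb E\,w_\sigma^2\le e^{4\tau^2n}.$$

Draw a batch of $\lceil8(n+1)e^{4\tau^2n}/\tau^2\rceil$ uniform points. By Chebyshev's inequality, with probability at least $1/2$ the batch averages of $w_\sigma$ and of every $w_\sigma\sigma_jx_j$ are within $\tau/2$ of their means. In that event, weighting the batch by $w_\sigma$ gives a distribution under which each $\sigma_jx_j$ has mean at least $\tau$.

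Among $n+1$ independent batches, with positive probability every $\sigma$ has a successful batch. Let $\mathcal X$ be the union of such batches. Then
$$\log|\mathcal X|\le4\tau^2n+O(\log(n/\tau))=O(\tau^2n).$$
Also $\max_{x\in\mathcal X}\langle z,x\rangle\ge\tau\|z\|_1$ for every $z\in\mathbb R^n$, so $\operatorname{conv}\mathcal X\supseteq[-\tau,\tau]^n$.

For each $\sigma$, choose a distribution $u_\sigma$ on $\mathcal X$ with mean $\tau\sigma$. Draw $\sigma$ and $j$ uniformly, and let $\sigma'$ be $\sigma$ with coordinate $j$ flipped. Then $\|u_\sigma-u_{\sigma'}\|_{\mathcal H}=2\tau$, and only $\pm x_j$ distinguishes the two distributions. The index $j$ is independent of $\sigma$, and also independent of $\sigma'$. Each call thus returns $\pm x_j$ with probability at most $1/n$. Averaging (1) gives $\theta\tau\le2\tau\cdot2/n$. ∎

## D Proof of Theorem 4

We use the standard deletion argument for large girth.

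**Lemma 1.** *For integers $g,Q\ge2$, there is a tripartite 3-uniform hypergraph $(V,E)$ with $|V|=3(12Q)^g$ and $|E|\ge Q|V|$ whose vertex–edge incidence graph has no cycle of length at most $2g$.*

*Proof.* Take three parts of size $n=(12Q)^g$, and keep each transversal triple independently with probability $4Q/n^2$. The expected number of edges is $4Qn$. The expected number of incidence cycles of length $2k$ is at most
$$(3n)^k\,n^k\,(4Q/n^2)^k=(12Q)^k,$$
and these bounds sum to at most $2n$ over $k\le g$. Deleting an edge from each such cycle leaves at least $4Qn-2n\ge3Qn$ edges in expectation. ∎

In each part below we define a random instance $I$ and call certain hypotheses *useful* for it. Let $\operatorname{hit}(I)$ be the sum, over all clients and all $2^\beta$ queries, of the probability that the learner returns a useful hypothesis. Whatever the history, a call is useful with probability at most $\operatorname{hit}(I)$. Hence there is a fixed instance on which, for every additive method,
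$$\Pr[\text{some call is useful}]\le M\cdot\mathbb E_I\operatorname{hit}(I).\tag{12}$$

Each client $i$ holds one example $(x_i,y_i)$, and in every instance $\sum_iy_i=0$. Expanding the square,
$$\mathcal F[f]\ge\mathcal F[0]-\frac1N\sum_iy_if(x_i).\tag{13}$$
Constant functions contribute nothing to the last sum.

**Part (a).** Apply Lemma 1 with $g=2R+2$, and let $\mathcal X=V$. Give the vertices of the three parts the labels $y_v=1$, $-\frac12$ and $-\frac12$. Each edge $e$ defines an instance in which the clients hold its three vertices. Here $\mathcal F[0]=1/4$.

The ball of radius $2R+2$ around $e$ in the incidence graph is a tree. Say that a vertex has depth $j$ if its distance from $e$ is $2j+1$. Define $z_e:V\to\mathbb R$ as follows.

- For $v\in e$, set $z_e(v)=y_v^2$.
- For a vertex $v$ of depth $j<R$, each edge leading away from $e$ through $v$ has two vertices of depth $j+1$. Give both the value $-z_e(v)/2$.
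- Give all remaining vertices the value $0$.

Let $h_e(v)=z_e(v)/y_v$. At depth $j$ we have $|z_e|\le2^{-j}$, so $|h_e|\le1$ at every depth $j\ge1$. On $e$, the function $h_e$ equals the labels. Let $\mathcal H=\{\pm1\}\cup\{\pm h_e:e\in E\}$.

For $e'\ne e$, the sum of $z_e$ over $e'$ is zero unless $e'$ is at distance $2R+2$ from $e$. In that case its only nonzero term is at depth $R$. Thus
$$\Big|\sum_{v\in e'}y_vh_e(v)\Big|\le2^{-R}\qquad\text{whenever }e'\ne e.\tag{14}$$
The same sum equals $3/2$ when $e'=e$, so the functions $\pm h_e$ are all distinct.

Choose $e$ uniformly, and call $\pm h_e$ useful. A client's index and data are determined by its vertex, and each output is useful for at most one edge. So
$$\mathbb E\operatorname{hit}\le2^\beta|V|/|E|\le2^\beta/Q.$$
If no call is useful, (13) and (14) give $\mathcal F[f]\ge\frac14-\frac13A2^{-R}$. Since $\mathcal F\ge0$ always, the claim follows from (12).

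**Part (b).** Grolmusz (2000) proved that, for all large $d$, there are $Q=\exp(\Omega(\log^2d/\log\log d))$ subsets of $[d]$ whose sizes are divisible by $6$ and whose pairwise intersection sizes are not. Let $v_1,\dots,v_Q\in\mathbb Z_6^d$ be their incidence vectors.

Take $\mathcal X=\mathbb Z_6^d\times\{\pm1\}$. Let $\mathcal H$ consist of $\pm1$ and the functions
$$h_{k,r}(x,\sigma)=\sigma\cos\!\Big(\frac\pi3\big(\langle v_k,x\rangle-r\big)\Big),\qquad k\in[Q],\ r\in\mathbb Z_6 .$$
Draw $x\in\mathbb Z_6^d$ and $j\in[Q]$ uniformly. Client $i\in\mathbb Z_6$ holds the point $(x+iv_j,(-1)^i)$ with label $(-1)^i$. The hypothesis $h_{j,\langle v_j,x\rangle}$ has zero loss.

For $k\ne j$ we have $\langle v_k,v_j\rangle\ne0$ in $\mathbb Z_6$. The correlation of $h_{k,r}$ with the labels is then the real part of a vanishing geometric sum, so it is zero. Call the hypotheses $h_{j,r}$ useful.

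Each single client's data are independent of $j$, so $\mathbb E\operatorname{hit}\le6\cdot2^\beta/Q$. Without a useful call, (13) gives $\mathcal F[f]\ge1/2$ for all coefficients. Apply (12).

**Part (c).** Draw $x\in\{\pm1\}^d$ and an $s$-subset $S\subseteq[d]$ uniformly. Index the clients by $z\in\{\pm1\}^s$. Client $z$ holds the point obtained from $x$ by multiplying its coordinates in $S$ by $z$, with label $\prod_jz_j$. Up to a common sign, these labels are the parity on $S$, which is a tree of depth $s$.

Call a tree useful if one of its root-to-leaf paths queries exactly $S$. A tree is a sum of one function per leaf. If the tree is not useful, each of these functions ignores some coordinate of $S$, and so has zero correlation with the labels.

Each single client's data are independent of $S$, and a tree has at most $2^s$ paths. Hence $\mathbb E\operatorname{hit}\le2^\beta4^s/\binom ds$. Conclude as in (b). ∎

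## E Proof of Theorem 5

Start from $f=0$. The loss will never increase, so $\mathcal F[f]\le1/2$ throughout. Define signed measures by
$$\nu_i(h)=\tfrac12\,\mathbb E_{P_i}[(y-f(x))h(x)],\qquad\nu=\nu_1+\nu_2.$$
By Cauchy–Schwarz, each $\nu_i$ has total variation norm at most $\sqrt{2\mathcal F[f]}\le1$.

We lift such a signed measure to a probability measure on $\mathcal X\times\{\pm1\}$. Place its positive part on $\mathcal X\times\{1\}$ and its negative part on $\mathcal X\times\{-1\}$. Split the remaining mass equally between $(x_0,1)$ and $(x_0,-1)$, for a fixed point $x_0$. The lifted mean of $\sigma h(x)$ is then the original integral of $h$.

The clients run Algorithm 3 on the lifts of $\nu_1$ and $-\nu_2$. They use the uniform reference measure and the class $\{\sigma h(x):h\in\mathcal H\}\cup\{\pm1\}$. Each sends the underlying $h$, or $1$ if the oracle returns a constant. Of the two hypotheses sent, let $h$ be the one with larger $|\nu(h)|$, and put $\lambda=\nu(h)$. By Theorem 2, with $\theta=\tau^2/(144D)$,
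$$\mathbb E|\lambda|\ge\theta\,(\|\nu\|_{\mathcal H}-\tau).\tag{15}$$

Replace $f$ by $f+\lambda h$, which lowers $\mathcal F$ by at least $\lambda^2/2$. Then multiply $f$ by the factor in $[0,1]$ that minimizes $\mathcal F$. This needs two scalars from each client, and it ensures $\nu(f)\ge0$ in the next round.

It follows that $\sum_t\lambda_t^2\le1$, so the weight of $f$ is at most $\sum_t|\lambda_t|\le\sqrt T$. In every round, for $g\in\operatorname{conv}\mathcal H$, convexity gives
$$\mathcal F[f]-\mathcal F[g]\le\nu(g)-\nu(f)\le\|\nu\|_{\mathcal H}.$$
Averaging (15) over the rounds and using monotonicity of the loss, the final expected excess loss is at most $\tau+1/(\theta\sqrt T)$. Take $\tau=\varepsilon/6$ and $T=\lceil(\theta\tau)^{-2}\rceil$.

With one example per client, each $\nu_i$ is described by one number in $[-1,1]$. Rounding it to within $\theta\tau$ before the oracle call takes $O(\log(D/\varepsilon))$ bits and replaces $\tau$ by $5\tau$ in (15). The excess loss is then at most $6\tau=\varepsilon$. ∎

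## F Proof of Theorem 6

Apply Lemma 1 with $g=4R+2$ and drop the third vertex of every edge. This gives a bipartite graph $(V,E)$ with $|E|\ge Q|V|$ and no cycle of length at most $4R+2$.

Let $n=4^R|E|^2$. Give each left vertex $v$ a set $X_v$ of $2n$ points, and each right vertex $w$ a set $X_w$ of $n$ points. Let $\mathcal X$ be their disjoint union. For each edge $e=(v,w)$, independently choose a uniform injection $\iota_e:X_w\to X_v$, and call $x$ and $\iota_e(x)$ *$e$-twins*. In instance $e$, the first client is uniform on $X_v$ with label $1$, and the second is uniform on $X_w$ with label $-1$.

**The hypotheses.** Delete $e=(v,w)$ and explore the graph from $v$ to depth $2R$. By the girth bound, this gives a tree that avoids $w$. Define a set $S_e$ as follows. It contains $X_v$. A point belonging to a child vertex is in $S_e$ exactly when it has a twin in $S_e$ along the edge to the parent. No other point is in $S_e$.

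Let $h_e$ equal $1$ on $S_e$ and $-1$ elsewhere, and let $\mathcal H=\{\pm1\}\cup\{\pm h_e:e\in E\}$. Then $h_e$ labels instance $e$ perfectly.

**Other hypotheses separate few twins.** Follow the number of points of $S_e$ at each vertex down the tree. From a right vertex to a left child, the count is unchanged. From a left vertex to a right child, given the earlier injections, it is hypergeometric. Its mean is half the parent's count, and its variance is at most $n/4$.

By Chebyshev's inequality, this count exceeds its mean by more than $n2^{-R}$ with probability at most $4^R/(4n)$. There are at most $|E|^2$ such events, so we can fix injections for which none occurs. Every count at depth $2R$ is then at most
$$2n2^{-R}+n2^{-R}\big(1+\tfrac12+\tfrac14+\cdots\big)=4n2^{-R}.$$

Along a tree edge, $h_e$ agrees on all twins. Any other edge $e'\ne e$ meets the tree in at most one vertex, which has depth $2R$. Hence, for every $e'\ne e$, the hypothesis $h_e$ separates at most $4n2^{-R}$ pairs of $e'$-twins. It separates all $n$ pairs of $e$-twins, so for $R\ge3$ the functions $\pm h_e$ are distinct.

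**The error.** A client's data are determined by its vertex, and it selects at most $K$ hypotheses. So for some edge $e$, the probability that either endpoint selects $\pm h_e$ is at most $K|V|/|E|\le K/Q$.

When neither does, all $2K$ selected hypotheses agree on at least $n(1-8K2^{-R})$ pairs of $e$-twins. These pairs are disjoint, and the two points in each pair have opposite labels. Any $\Psi$ therefore errs on one point of each pair. Every such point has pooled mass at least $1/(4n)$, which gives the stated bound. ∎
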